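\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathrm{reg}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Prediction-set losses for categorical outcomes:\\ a construction and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that outputs prediction intervals can be trained by minimizing a loss of the interval itself.
In their work on selective prediction-set models, Feng, Sondhi, Perry and Simon knew of no suitable counterpart for categorical outcomes.
We construct one.
For every outcome distribution, its minimizer attains the nominal coverage rate and is at most twice as large as the smallest set that does so.
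We then determine how well conditioned such a loss can be, in terms of the ratio of its range to the least regret of an inadequate answer, for fixed positive tolerances in coverage and size.
Consider a model that either lists $O(K)$ categories or abstains, and that must answer whenever $K$ categories suffice.
If the number of categories is superpolynomial in $K$ and the size tolerance is not too small, the best ratio over all losses is $K^{\gamma+o(1)}$ for an explicit $\gamma>0$.
In this regime, empirical loss minimization needs $K^{\gamma-o(1)}$ observations in the worst case, even to choose between two models.
For a model that may output any subset of $m$ categories and never abstains, the best ratio is $m^{(c+o(1))/\log\log m}$ for an explicit $c>0$.
In both settings, a logarithmic ratio is possible if the loss may also depend on a ranking that extends beyond the reported set.
\end{abstract}

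\section{Introduction}

A diagnostic model is often most useful when it returns a short list of candidate conditions, and refers the case to a clinician when no short list can be trusted.
\citet{Feng} call such models selective prediction-set (SPS) models and propose two ways to train them.
The decision-theoretic approach minimizes a loss $\ell(S,y)$ of the reported set $S$ and the outcome $y$.
The likelihood approach estimates the conditional distribution and derives a set from it.
For continuous outcomes, the absolute discrepancy loss \citep{Rice} gives the first approach uniform conditional coverage at the population level.
For categorical outcomes, \citet[Section 3.1]{Feng} report that they know of no suitable loss, and they recommend the likelihood.
This paper asks how far their decision-theoretic approach can be extended.

Existing losses do not settle the question.
Charging a fixed price per listed category yields sets that threshold the conditional probabilities.
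These are optimal under a marginal coverage constraint \citep{Sadinle} but need not have conditional coverage.
Other losses discount a correct answer according to the size of the set \citep{Mortier}.
The closest construction that we know is the interval scoring rule of \citet{Schlag}, which has this form.
It guarantees coverage for single-peaked distributions, but does not keep the width within a constant factor of the shortest possible.
\citet{Bach} gives a convex loss from which size-optimal sets can be recovered, but it takes as input a score for every possible outcome.
On the negative side, the shortest interval with a given coverage rate is not \emph{elicitable}: no loss has exactly these intervals as its minimizers \citep{Brehmer,Fissler}.
See also \citet{Lambert} for finite outcome spaces.
These results do not rule out approximation, and they do not say what it costs.

The first part of this paper shows that a suitable loss exists.
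One example is
\[
\ell(S,y)=\frac{\one\{y\notin S\}-\alpha}{|S|^2}.
\]
Its minimizer always has coverage at least $1-\alpha$, and has at most twice as many elements as the smallest set with that coverage.
A larger power replaces the factor two by any constant above one, up to rounding.

This loss gives little weight to cases that need long lists, so noise from other cases can overwhelm them in a finite sample.
The second part of the paper shows that this cannot be repaired by a better choice of loss.
We allow fixed positive tolerances in coverage and size, and study the best constant in a linear regret bound.
Such constants have been studied for surrogate losses by \citet{Osokin} and \citet{Frongillo}.
Here we optimize the constant over \emph{all} losses, with no assumption of symmetry or functional form.
For SPS models with capped lists, many categories, and a size tolerance that is not too small, it is a power of the list size, and we find the exponent.
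For models with no cap and no abstention, it is smaller than every power of the number of categories but larger than every power of its logarithm, and we find its logarithm to first order.

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:loss} presents the loss.
Section~\ref{sec:limits} gives the lower bounds, the matching constructions, and a comparison with ranked output.
Proofs of the theorems are in the Appendix.

\section{Background and notation: prediction-set losses}
\label{sec:setup}

Let the outcome $Y$ take values in $[m]=\{1,\dots,m\}$, whose elements we call labels.
We write $p$ for a distribution on $[m]$, to be thought of as that of $Y\mid X=x$, and $e_y$ for the point mass at $y$.
Logarithms are natural.
Fix $0<\alpha_0\le\alpha<1$ and $C>1$, and put $\rho=\alpha_0/\alpha$.
The \emph{oracle size} is
\[
k(p)=\min\{|S|:p(S)\ge1-\alpha_0\}.
\]
A set $S$ is \emph{adequate} for $p$ if
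\begin{equation}
p(S)\ge1-\alpha\qquad\text{and}\qquad |S|\le\lceil Ck(p)\rceil .
\label{eq:adequate}
\end{equation}
Thus $\alpha-\alpha_0$ and $C$ are the tolerances in coverage and size.
We consider two sets of actions.

In the \textbf{selective problem}, we are given an integer $K\ge1$ with $\bar K:=\lceil CK\rceil\le m$.
The actions are the nonempty sets of size at most $\bar K$ and abstention, denoted $\bot$.
Abstention is adequate exactly when $k(p)>K$.

In the \textbf{accept-all problem}, the actions are all nonempty subsets of $[m]$.

A loss is any real function $\ell(a,y)$ of an action and a label.
The regret of action $a$ is
\[
\reg(a,p)=\E_p\ell(a,Y)-\min_{a'}\E_p\ell(a',Y),
\]
and $a$ is \emph{optimal} for $p$ if its regret is zero.
The loss is \emph{valid} if, for every $p$, every optimal action is adequate.
Its range and margin are
\[
R(\ell)=\max_{a,a',y}\{\ell(a,y)-\ell(a',y)\},\qquad
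\mu(\ell)=\inf\{\reg(a,p):a\text{ is inadequate for }p\}.
\]
Its \emph{condition number} is $\kappa(\ell)=R(\ell)/\mu(\ell)$, taken to be infinite if $\mu(\ell)=0$.
A loss with a finite condition number is valid.
If the loss is scaled to have range one, $\kappa(\ell)$ is the smallest constant such that
\begin{equation}
\Pr\{a(X)\text{ is inadequate for }p_X\}\le\kappa(\ell)\,\E\,\reg(a(X),p_X)
\label{eq:transfer}
\end{equation}
for all joint distributions and all models $x\mapsto a(x)$, where $p_x$ is the distribution of $Y\mid X=x$.
Let $\kappa_{\rm sel}(K,m)$ and $\kappa_{\rm all}(m)$ be the infimum of $\kappa(\ell)$ over all losses in the two problems.

The adaptively truncated loss of \citet{Feng} is the case in which $\ell(\bot,y)$ is a constant $\delta$.
Their information borrowing penalty, with fixed weight $\lambda_0$, can lower the condition number by at most a factor $1+\lambda_0$ (Section~\ref{app:penalty} of the Appendix).

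\section{A prediction-set loss for categorical outcomes}
\label{sec:loss}

For $s>0$ and nonempty $S$, define
\begin{equation}
\ell_s(S,y)=\frac{\one\{y\notin S\}-\alpha}{|S|^s}.
\label{eq:loss}
\end{equation}
The expected loss is negative exactly when $p(S)>1-\alpha$.
The denominator therefore creates a preference for small sets without ever making undercoverage attractive.

\begin{theorem}
\label{thm:loss}
Suppose $s>1$ and $s\ge\rho C/(C-1)$.
For every $m$ and every $p$, each minimizer of $\E_p\ell_s(S,Y)$ over nonempty $S\subseteq[m]$ is adequate for $p$.
\end{theorem}

\noindent
The theorem allows $\alpha_0=\alpha$, so no tolerance in coverage is needed.
Taking also $s=C=2$ gives the example in the Introduction.

Theorem~1 of \citet{Feng} states that, for positive penalty parameters and unrestricted model classes, the population-level prediction set minimizes the conditional expected loss at almost every $x$ of positive density.
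With the loss \eqref{eq:loss}, their population-level model therefore satisfies \eqref{eq:adequate} at almost every such $x$.
This extends their uniform conditional coverage guarantee for the decision-theoretic approach to categorical outcomes, and adds a guarantee on size.

\section{Limits on the conditioning of prediction-set losses}
\label{sec:limits}

From now on we assume $\alpha_0<\alpha$.
Constants may depend on $\alpha_0$, $\alpha$, $C$ and $s$, but not on $K$, $m$ or the loss.

\subsection{Models that abstain}

Define
\[
\gamma=
\begin{cases}
\dfrac{\rho C}{C-1}&\text{if }C(1-\rho)\le1,\\[2ex]
\dfrac{\log\{1/(1-\rho)\}}{\log C}&\text{if }C(1-\rho)>1.
\end{cases}
\]
We have $\gamma\ge1$ in the first case and $\gamma<1$ in the second.

\begin{theorem}
\label{thm:sel}
Suppose $\alpha_0<\alpha$ and $C\ge1/(1-\alpha_0)$.
\begin{enumerate}
\item[(a)] For each $s>\gamma$ there is $c<\infty$ such that $\kappa_{\rm sel}(K,m)\le cK^s$ for all $K$ and all $m\ge\bar K$.
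\item[(b)] For each $0<s<\gamma$ there are $c,d>0$ such that $\kappa_{\rm sel}(K,m)\ge cK^s$ whenever $K\ge d$ and $m\ge K^d$.
\end{enumerate}
In particular, $\kappa_{\rm sel}(K,m)=K^{\gamma+o(1)}$ as $K\to\infty$ and $\log m/\log K\to\infty$.
\end{theorem}

\noindent
Part (a) is attained by \eqref{eq:loss} with a constant cost of abstention.
When $\gamma<1$, we also restrict the set sizes to a geometric grid.
By part (b), no other loss has a better exponent.
For example, suppose we want 90\% coverage with lists at most 1.5 times as long as the smallest 91\% set.
Then $\gamma=2.7$.

The next result shows that the lower bound reflects an actual failure of empirical loss minimization, and is not merely slack in \eqref{eq:transfer}.

\begin{corollary}
\label{cor:erm}
Consider minimizing $\sum_{i=1}^n\ell(a(X_i),Y_i)$ over a finite class $\mathcal H$ of models, given $n$ independent and identically distributed observations.
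\begin{enumerate}
\item[(a)] Suppose $\mathcal H$ contains a model that is optimal at every $x$.
With probability at least $1-\epsilon$, every empirical minimizer is inadequate on a set of covariates of probability at most $\kappa(\ell)\sqrt{2\log(|\mathcal H|/\epsilon)/n}$.
\item[(b)] Under the conditions of Theorem~\ref{thm:sel}(b), there is $c'>0$ with the following property.
For every valid loss and every $n\le c'K^s$, there is a joint distribution and a pair of models such that the first is optimal at every $x$, the second is inadequate at every $x$, and the second has strictly smaller empirical loss with probability at least $c'$.
\end{enumerate}
\end{corollary}

\subsection{Models that always answer}

One might expect the same exponent in the accept-all problem, with $m$ in place of $K$.
The answer is different.

\begin{theorem}
\label{thm:all}
For fixed $\alpha_0<\alpha$ and $C>1$, as $m\to\infty$,
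\[
\log\kappa_{\rm all}(m)=\left\{\log\frac{\alpha}{\alpha-\alpha_0}+o(1)\right\}\frac{\log m}{\log\log m}.
\]
\end{theorem}

\noindent
So no loss has a polylogarithmic condition number, and the size tolerance has no effect on the leading term.

The lower bound rests on the fact that a set of $k$ labels carries at most $k\log m$ nats.
Such a set can say little about a part of the distribution that is spread over $k\log m$ labels.
We show that this forces the scale of the loss to fall by a constant factor whenever the oracle size is multiplied by $\log m$.
The proof uses only that there are $m^{O(k)}$ actions of size at most $k$.
It therefore still applies if every listed label comes with a score of $O(\log m)$ bits.

The matching loss uses spare labels in the set to record a search for the right set size.
This device does not carry over to the selective problem, because the single action $\bot$ cannot record an unsuccessful search.

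\subsection{Comparing set-valued and ranked output}

The cost in Theorems~\ref{thm:sel} and~\ref{thm:all} comes from scoring only the reported set.
It almost disappears if the loss may see the model's larger candidate sets, such as the initial segments of a ranking.
The following example adapts the quantile loss \citep{Koenker} to the logarithm of the rank.

\begin{example}[Ranked output]
\label{ex:rank}
Let $g_0=1$ and $g_{i+1}=\min(\lceil Cg_i\rceil,K)$, ending at $g_I=K$.
The model supplies sets $A_0,\dots,A_I$ with $|A_i|=g_i$ and an index $t\in\{0,\dots,I+1\}$.
It outputs $A_t$, or abstains if $t=I+1$.
With $\bar\alpha=(\alpha+\alpha_0)/2$, its loss is
\[
\sum_{i=t}^I\big(\one\{y\notin A_i\}-\bar\alpha\big).
\]
If $A_t$ undercovers, raising $t$ by one gains at least $(\alpha-\alpha_0)/2$.
If $A_t$ is too large or abstention is inadequate, then $t\ge1$ and $g_{t-1}\ge k(p)$.
Lowering $t$ by one, with the most probable set of size $g_{t-1}$, then gains at least $(\alpha-\alpha_0)/2$.
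The range is at most $I+1$, so the condition number is $O(\log K)$ for $K\ge2$.
Taking $K=m$ and $t\le I$ gives $O(\log m)$ without abstention.
\end{example}

\noindent
Corollary~\ref{cor:erm}(a) applies to this loss too.
Choosing between two models, one of them optimal, then takes $O(\log^2K)$ observations at fixed accuracy and confidence.
In the regime of Theorem~\ref{thm:sel}, every valid loss of the output alone needs $K^{\gamma-o(1)}$ in the worst case.

\section{Discussion}

At the population level, the decision-theoretic approach to SPS models extends to categorical outcomes with guarantees on both coverage and size.
With abstention, its condition number can be bounded in terms of the list size alone, however many categories there are.
For long lists, our lower bounds give a reason for the recommendation of \citet{Feng} to fit a richer object than the set.
Example~\ref{ex:rank} shows that candidate sets at a logarithmic number of sizes are enough.

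These are worst-case results, and we have not addressed how to optimize the discrete loss \eqref{eq:loss}.
The loss behind Theorem~\ref{thm:all} serves to show that the lower bound is sharp and is not meant for practice.
We have not determined the exponent in the selective problem when $C<1/(1-\alpha_0)$ or when $m$ is a small power of $K$.
Finally, Corollary~\ref{cor:erm} places the sample size needed by the best loss between $K^{\gamma-o(1)}$ and $K^{2\gamma+o(1)}$, and we leave this gap open.

\appendix

\section{A prediction-set loss for categorical outcomes}

Throughout the Appendix, $P_j$ denotes the largest $p$-probability of a set of $j$ labels, and $D_j=P_j-(1-\alpha)$.
The sequence $D_j$ is nondecreasing and concave, and $D_m=\alpha$.

\begin{proof}[Proof for Theorem~\ref{thm:loss}]
A minimizer is a most probable set of some size $k$, where $k$ maximizes $D_j/j^s$.
Since $D_m>0$, we have $D_k>0$, which gives coverage.

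Write $k_0=k(p)$ and suppose $k\ge\lceil Ck_0\rceil+1$.
We have $D_{k_0}\ge\alpha-\alpha_0\ge(1-\rho)D_k$, so by concavity
\[
D_k-D_{k-1}\le\frac{D_k-D_{k_0}}{k-k_0}\le\frac{\rho D_k}{k-k_0}.
\]
Since $k_0\le(k-1)/C$,
\[
k-k_0\ge1+(k-1)\frac{C-1}{C}\ge\rho\,\frac{s+k-1}{s}.
\]
Combining these bounds with Bernoulli's inequality, which is strict as $s>1$, gives
\[
\frac{D_{k-1}}{D_k}\ge\Big(1+\frac{s}{k-1}\Big)^{-1}>\Big(\frac{k-1}{k}\Big)^s .
\]
This contradicts the choice of $k$.
\end{proof}

\section{Models that abstain}

\subsection{Upper bound}

\begin{proof}[Proof for Theorem~\ref{thm:sel}(a)]
Put $\tau=(\alpha-\alpha_0)\bar K^{-s}/2$ and $\ell(\bot,y)=-\tau$.
Both losses below have range at most one, so it suffices to bound the margin below by a constant multiple of $\bar K^{-s}$.

\emph{Case $\gamma\ge1$.}
Use $\ell_s$ on sets.
A set that undercovers has positive expected loss, so its regret is at least $\tau$.
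If $k(p)\le K$, an oracle set has expected loss at most $-2\tau$, so $\bot$ has regret at least $\tau$.

It remains to consider a set of size $k$ with $\lceil Ck(p)\rceil<k\le\bar K$.
Fix $s'\in(\gamma,s)$ and $C'\in(1,C)$ with $s'\ge\rho C'/(C'-1)$.
Let $k'$ maximize $D_j/j^{s'}$.
Theorem~\ref{thm:loss} gives $k'\le C'k(p)+1$, so
\[
\frac{k}{k'}\ge\frac{Ck(p)+1}{C'k(p)+1}\ge\frac{C+1}{C'+1}>1 .
\]
Since $D_k\ge\alpha-\alpha_0$, the regret is at least
\[
\frac{D_{k'}}{(k')^s}-\frac{D_k}{k^s}
\ge\frac{D_k}{k^s}\Big\{\Big(\frac{k}{k'}\Big)^{s-s'}-1\Big\}
\ge2\tau\Big\{\Big(\frac{C+1}{C'+1}\Big)^{s-s'}-1\Big\}.
\]

\emph{Case $\gamma<1$.}
Let $g_0=1$ and $g_{i+1}=\lceil Cg_i\rceil$.
Use $\ell_s$ on sets whose size is on this grid, and loss zero on other sets.
Sets that undercover or are off the grid have regret at least $\tau$.
Let $g$ be the first grid point with $g\ge k(p)$, so that $g\le\lceil Ck(p)\rceil$.
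If $k(p)\le K$, the best set of size $g$ is allowed and shows that $\bot$ has regret at least $\tau$.
An allowed set on the grid that is too large has size at least $Cg$.
Its regret is at least
\[
(\alpha-\alpha_0)g^{-s}-\alpha(Cg)^{-s}\ge\alpha(1-\rho-C^{-s})\bar K^{-s},
\]
where $C^{-s}<1-\rho$ because $s>\gamma$.
\end{proof}

\subsection{Lower bound}

Write $u(a,y)=\ell(\bot,y)-\ell(a,y)$ for the gain of action $a$ over abstention.
Both lower bounds for the selective problem follow from one lemma.

\begin{lemma}
\label{lem:scales}
Suppose $\alpha_0<\alpha$, $C\ge1/(1-\alpha_0)$ and $0<s<\gamma$.
There are $c,d>0$ such that the following holds for $K\ge d$, $m\ge K^d$ and every valid loss.
There is a distribution $p'$ supported on $K$ labels, a set $S'$ optimal for $p'$, and a number $M>0$ such that $u(S',y)\le M$ on the support of $p'$, while $u(S^*,y^*)\ge cK^sM$ for some allowed set $S^*$ and label $y^*$.
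\end{lemma}

\begin{proof}
\emph{Step 1: constants.}
Put $\sigma=\min(s,1)$.
We claim that for $\alpha'>\alpha$ close enough to $\alpha$, the number $b=\alpha'\max(s,1)$ satisfies
\begin{equation}
b<1\qquad\text{and}\qquad b(1-C^{-\sigma})<\alpha_0 .
\label{eq:b}
\end{equation}
It is enough to check this at $\alpha'=\alpha$.
If $s\ge1$, then $\gamma>1$ and $\alpha s<\alpha_0C/(C-1)\le1$, which gives both inequalities.
If $s<1$, we need $C^{-s}>1-\rho$.
This follows from $s<1$ when $C(1-\rho)\le1$, and from $s<\gamma$ otherwise.

Fix such an $\alpha'$.
By \eqref{eq:b}, we can choose $t\in(0,1/C)$ with $b(1-t^\sigma)\le\alpha_0$.
Choose $\eta>0$ with $(1+\eta)Ct<1$, and an integer $j_0\ge s$ such that
\begin{equation}
(1+\eta)\big\lceil C\lceil tj\rceil\big\rceil<j\qquad\text{for all }j>j_0 .
\label{eq:j0}
\end{equation}
We take $d\ge j_0$ sufficiently large in terms of these constants.

\emph{Step 2: each set rewards few labels.}
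Let $N=\lceil2\bar K/(\alpha'-\alpha)\rceil$, which is at most $m$ for large $d$.
For a label $y$ and a set $Z$ of $N$ labels, put
\begin{equation}
q_{y,Z}=(1-\alpha')e_y+\alpha'\,\mathrm{Unif}(Z).
\label{eq:q}
\end{equation}
Every allowed set has probability at most $1-\alpha'+\bar K/N<1-\alpha$ under $q_{y,Z}$.
By validity, $\bot$ is optimal, so every set has nonpositive expected gain.
Given $S$, let $Z_S$ consist of $N$ labels with the largest values of $u(S,\cdot)$.
Taking $Z=Z_S$ shows that
\begin{equation}
(1-\alpha')u(S,y)+\alpha'u(S,z)\le0\qquad\text{for all }y\in[m],\ z\notin Z_S .
\label{eq:dominate}
\end{equation}

\emph{Step 3: a generic set of labels.}
There is a set $A$ of $K$ labels such that
\begin{equation}
|A\cap Z_S|<(1+\eta)|S|\qquad\text{for every allowed }S.
\label{eq:generic}
\end{equation}
To see this, take $d$ large enough that $(KN)^{1+\eta}m^{-\eta}\le1/3$, and draw $A$ uniformly.
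For each integer $i$ we have $\Pr(|A\cap Z_S|\ge i)\le(KN/m)^i$.
There are at most $m^k$ sets of size $k$, so \eqref{eq:generic} fails with probability at most
\[
\sum_{k\ge1}m^k(KN/m)^{(1+\eta)k}\le\sum_{k\ge1}3^{-k}<1 .
\]

\emph{Step 4: a recursion.}
For $1\le j\le K$, define the probability weights
\[
\pi_j(r)=(1-b)\one\{r=1\}+b\,\frac{r^\sigma-(r-1)^\sigma}{j^\sigma},\qquad r=1,\dots,j .
\]
They are nonincreasing in $r$ because $\sigma\le1$.
Let $f(j)$ be the maximum of $\sum_r\pi_j(r)u(a,y_r)$ over all actions $a$ and all distinct $y_1,\dots,y_j\in A$.
Taking $a=\bot$ shows that $f(j)\ge0$.
We claim that
\begin{equation}
f(j)\le(1-1/j)^sf(j-1)\qquad\text{for }j_0<j\le K .
\label{eq:recursion}
\end{equation}

Take a maximizer for $f(j)$.
By the rearrangement inequality, we may assume that $v_r=u(a,y_r)$ is nonincreasing in $r$.
The action $a$ is optimal, and hence adequate, for $p=\sum_r\pi_j(r)e_{y_r}$.
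The first $r$ labels miss probability $b\{1-(r/j)^\sigma\}$, so $k(p)\le\lceil tj\rceil\le K$.
Thus $a$ is a set $S$ of size at most $\lceil C\lceil tj\rceil\rceil$.
By \eqref{eq:j0} and \eqref{eq:generic}, some $y_r$ lies outside $Z_S$.
As $v_j\le v_r$, inequality \eqref{eq:dominate} gives $(1-\alpha')v_1+\alpha'v_j\le0$.

Let $V=\sum_{r<j}\pi_{j-1}(r)v_r$.
Then $V\le v_1$ and $V\le f(j-1)$.
Since $b\ge\alpha'$,
\[
(1-b)v_1+bv_j\le(1-b/\alpha')v_1\le(1-b/\alpha')V .
\]
With $\beta=(1-1/j)^\sigma$, the definition of $\pi_j$ now gives
\[
f(j)=\beta V+(1-\beta)\{(1-b)v_1+bv_j\}\le\{1-(1-\beta)\max(s,1)\}V .
\]
The last factor in braces equals $(1-1/j)^s$ if $s\le1$, and $1-s/j$ if $s>1$.
In both cases it lies in $[0,(1-1/j)^s]$.
This proves \eqref{eq:recursion}, and iterating gives $f(j_0)\ge(K/j_0)^sf(K)$.

\emph{Step 5: conclusion.}
Let $p'$ assign the weights $\{r^\sigma-(r-1)^\sigma\}/K^\sigma$, $r=1,\dots,K$, to the labels of $A$ in any order.
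Abstention is inadequate for $p'$, so an optimal action is a set $S'$ with $\E_{p'}u(S',Y)>0$.
Put $M=\max_{y\in A}u(S',y)>0$.
Ordering $A$ by decreasing $u(S',\cdot)$ shows that
\[
f(K)\ge(1-b)M+b\,\E_{p'}u(S',Y)\ge(1-b)M .
\]
Finally, $f(j_0)$ is an average of values of $u$, so one of these values is at least $(1-b)j_0^{-s}K^sM$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:sel}(b)]
A loss that is not valid has an infinite condition number.
For a valid loss, Lemma~\ref{lem:scales} gives $\mu(\ell)\le\reg(\bot,p')\le M$ and $R(\ell)\ge cK^sM$.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:erm}]
For (a), the loss difference between any model and the optimal one lies in $[-R,R]$, where $R=R(\ell)$.
By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$ every empirical minimizer has expected regret at most $R\sqrt{2\log(|\mathcal H|/\epsilon)/n}$.
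Now divide by $\mu(\ell)$.

For (b), use the objects in Lemma~\ref{lem:scales}.
Let $X=x_1$ with probability $1/(n+1)$, and $X=x_2$ otherwise.
Let the conditional distribution of $Y$ be $q_{y^*,Z}$ from \eqref{eq:q} at $x_1$, for any $Z$, and $p'$ at $x_2$.
The model with actions $(\bot,S')$ is optimal at both points, and the model $(S^*,\bot)$ is inadequate at both.
With probability at least $(1-\alpha')\{n/(n+1)\}^n\ge(1-\alpha')/e$, exactly one observation has $X=x_1$ and its label is $y^*$.
On this event, the total loss of the second model minus that of the first is at most $-cK^sM+(n-1)M$.
This is negative for $n\le cK^s$.
Take $c'=\min\{c,(1-\alpha')/e\}$.
\end{proof}

\subsection{A note on the information borrowing penalty}
\label{app:penalty}

With this penalty, an action is a pair $(S,\psi)$ with $\psi\in\{0,1\}$, and its loss is $(\psi+\lambda_0)\ell(S,y)+(1-\psi)\delta$.
Its adequacy is that of $S$ if $\psi=1$, and that of $\bot$ if $\psi=0$.
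Let $S_p$ minimize $\E_p\ell(S,Y)$ over allowed sets.
The regret of $(S_p,0)$ equals $\reg(\bot,p)$.
The regret of $(S,1)$ is
\[
\reg(S,p)+\lambda_0\E_p\{\ell(S,Y)-\ell(S_p,Y)\}\le(1+\lambda_0)\reg(S,p).
\]
So the margin is at most $(1+\lambda_0)\mu(\ell)$.
Comparing $(S,1)$ with $(S,0)$ and with other accepted sets shows that the range is at least $R(\ell)$.
The condition number is therefore at least $\kappa(\ell)/(1+\lambda_0)$.

\section{Models that always answer}

Throughout this section, $m$ is sufficiently large in terms of the fixed constants.

\subsection{Lower bound}

\begin{proof}[Proof for the lower bound in Theorem~\ref{thm:all}]
Consider a loss with range $R$ and margin $\mu>0$.
Put $u(S,y)=\max_{S'}\ell(S',y)-\ell(S,y)\in[0,R]$.
Fix $\alpha'\in(\alpha,1)$ and $\epsilon\in(0,1)$, and let $\theta=1-\alpha_0/\alpha'$.
For a distribution $\nu$ on $[m]$, define
\[
p_\nu=(1-\alpha')e_1+\alpha'\nu,\qquad U(S,\nu)=\E_{p_\nu}u(S,Y),\qquad\Gamma(\nu)=\max_SU(S,\nu),
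\]
and fix a maximizer $S(\nu)$.
The function $U$ is affine in $\nu$, and $\Gamma$ is convex with values in $[0,R]$.
If $\nu$ gives probability at least $\theta$ to a set of at most $k$ labels, then $k(p_\nu)\le k+1$.
In that case every adequate set for $p_\nu$, including $S(\nu)$, has size at most $3Ck$.

For a tuple $B\in[m]^k$, let $\hat B$ be its empirical distribution.
Let $H$ denote Shannon entropy.
Define
\[
\Delta(k,\beta)=\inf\big\{\E\Gamma(\hat B)-\E\Gamma(\E[\hat B\mid W])\big\},
\]
where the infimum is over pairs of finitely-valued random variables $(B,W)$ with $B\in[m]^k$ and $H(B\mid W)\ge(1-\beta)k\log m$.
For $\beta\ge0$ we have $0\le\Delta(k,\beta)\le R$.

\emph{Step 1: a recursion.}
We show that, for every integer $L\ge1$,
\begin{equation}
\Delta(k,\beta)\ge\theta^{-1}\Delta',\qquad\text{where }\Delta'=\Delta(Lk,\beta+3C/L).
\label{eq:gap}
\end{equation}
Take $(B,W)$ as in the definition of $\Delta(k,\beta)$.
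Let $B_1,\dots,B_L$ be conditionally independent copies of $B$ given $W$, and let $T$ be their concatenation.
Put $\nu_i=\theta\hat B_i+(1-\theta)\hat T$ and $S=S(\nu_1)$.
Since $|S|\le3Ck$, we have $H(S)\le3Ck\log m$, and so
\[
H(T\mid W)\ge H(T\mid W,S)\ge(1-\beta-3C/L)Lk\log m .
\]
Thus both $(T,W)$ and $(T,(W,S))$ are admissible in the definition of $\Delta'$.
The $\nu_i$ are identically distributed and their average is $\hat T$.
By convexity,
\begin{align*}
\E\Gamma(\hat T)\le\E\Gamma(\nu_1)
&=\theta\,\E U(S,\hat B_1)+(1-\theta)\,\E U(S,\E[\hat T\mid W,S])\\
&\le\theta\,\E\Gamma(\hat B)+(1-\theta)\,\E\Gamma(\E[\hat T\mid W,S])\\
&\le\theta\,\E\Gamma(\hat B)+(1-\theta)\{\E\Gamma(\hat T)-\Delta'\}.
\end{align*}
Hence $\E\Gamma(\hat B)-\E\Gamma(\hat T)\ge(\theta^{-1}-1)\Delta'$.
Since $\E[\hat T\mid W]=\E[\hat B\mid W]$, we also have $\E\Gamma(\hat T)-\E\Gamma(\E[\hat B\mid W])\ge\Delta'$.
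Adding these two inequalities proves \eqref{eq:gap}.

\emph{Step 2: the last scale.}
We show that $\Delta(k,\beta)\ge\mu/2$ if $k\le m^{1-\epsilon}$ and $\beta=o(1)$.
Take an admissible pair $(B,W)$ and put $S_W=S(\E[\hat B\mid W])$.
Let $\omega$ be the probability that $S_W$ is adequate for $p_{\hat B}$.
Then
\[
\E\Gamma(\hat B)-\E\Gamma(\E[\hat B\mid W])=\E\,\reg(S_W,p_{\hat B})\ge(1-\omega)\mu .
\]
Adequacy implies $|S_W|\le3Ck$ and $\hat B(S_W)\ge1-\alpha/\alpha'$.
Write $B=(Y_1,\dots,Y_k)$, and let $\omega_i$ be the probability that $Y_i\in S_W$ and $|S_W|\le3Ck$.
It follows that $\sum_i\omega_i\ge k\omega(1-\alpha/\alpha')$.
Conditioning on the indicator of this event gives
\[
H(Y_i\mid W)\le\log2+\omega_i\log(3Ck)+(1-\omega_i)\log m .
\]
Summing over $i$ and using the lower bound on $H(B\mid W)$, we obtain
\[
\omega\,(1-\alpha/\alpha')\log\frac{m}{3Ck}\le\log2+\beta\log m .
\]
So $\omega=o(1)$, uniformly over the loss and the pair.

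\emph{Step 3: iteration.}
Take $L=\lceil\log m\rceil$ and $J=\lfloor(1-\epsilon)\log m/\log L\rfloor$.
Then $3CJ/L=o(1)$, and
\[
R\ge\Delta(1,0)\ge\theta^{-J}\Delta(L^J,3CJ/L)\ge\theta^{-J}\mu/2 .
\]
Let $m\to\infty$, and then let $\epsilon\downarrow0$ and $\alpha'\downarrow\alpha$.
Since $\theta\to1-\rho$, the lower bound follows.
\end{proof}

\subsection{Upper bound}

The construction borrows two ideas.
Hashing gives a short description of a superset of a given set \citep{Bloom}.
Rapidly decreasing weights turn an adaptive sequence of queries into a single optimization problem \citep{Krentel}.
We use hashed supersets to move quickly through the possible set sizes, and then store the record of this search in the reported set.

Fix $\eta\in(0,1)$, and fix $\xi\in(0,\alpha_0/5]$ with $(1+\xi)^2\le C$.
For $0<\zeta<(\alpha-\alpha_0)/13$, put
\[
\alpha_1=\alpha-10\zeta,\qquad\alpha_2=\alpha-3\zeta,\qquad
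\vartheta=\frac{\alpha_1-\alpha_0-3\zeta}{\alpha_1+2\zeta}\in(0,1).
\]
Implied constants below may depend on $\eta$, $\xi$ and $\zeta$.
Write $\Lambda=\log m$ and set
\[
L=\lceil\Lambda^{1-\eta}\rceil,\qquad Q=\lceil\exp(\Lambda^{\eta/2})\rceil,\qquad r_0=\lceil4\Lambda^{1-\eta/2}\rceil .
\]
Let $J$ be the largest integer with $L^J\le m\exp(-\Lambda^{1-\eta/4})$.

\paragraph{Rounds}
Let $g_0=1$ and $g_{i+1}=\lceil(1+\xi)g_i\rceil$, and let $I$ be the first index with $g_I\ge(1-\alpha_0)m$.
Then $k(p)\le g_I$ for every $p$.
For $i\le I$ we have
\begin{equation}
m-g_i\ge\alpha_0m/2,\qquad g_{i+1}-g_i=\lceil\xi g_i\rceil\le(m-g_i)/2 .
\label{eq:room}
\end{equation}
For $1\le j\le J$, round $j$ consists of the indices $i$ with $L^{j-1}\le g_i<L^j$.
Round $J+1$ consists of the remaining indices $i\le I$.
Every round is nonempty, since $g_{i+1}\le2g_i$.
Each of the first $J$ rounds has at most $b_1=O(\log\Lambda)$ indices, and the last has $b_2=O(\Lambda^{1-\eta/4})$.

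\paragraph{Filters}
Given maps $\phi_j:[m]\to[QL^j]$ for $j\le J$, a \emph{filter for round $j$} is a set $\phi_j^{-1}(T)$, specified by $T\subseteq[QL^j]$ with $|T|=L^j$.
Every set of at most $L^j$ labels is contained in such a filter.
The only filter for round $J+1$ is $[m]$.
For $j\le J$, the number of ways to specify at most one filter in each of the rounds $1,\dots,j$ is at most
\begin{equation}
\prod_{a=1}^j\{1+(eQ)^{L^a}\}=\exp\{O(L^{j-1}\Lambda^{1-\eta/2})\}.
\label{eq:count}
\end{equation}

\begin{lemma}
\label{lem:hash}
The maps $\phi_j$ can be chosen so that, for every $j\le J$ and every choice of at most one filter from each of the rounds $1,\dots,j$, fewer than $L^{j-1}$ labels belong to $r_0$ or more of the chosen filters.
\end{lemma}

\begin{proof}
Draw all values $\phi_j(y)$ independently and uniformly.
Fix $j$ and the specifying sets $T$, and put $x=L^{j-1}$.
Each label lies in $r_0$ or more of the filters with probability at most $(J/Q)^{r_0}\le m^{-3}$, independently across labels.
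So $x$ or more labels do so with probability at most $m^{-2x}$.
The count \eqref{eq:count} is at most $m^x$.
The total failure probability is therefore at most $J/m<1$.
\end{proof}

\paragraph{The search}
Fix these maps.
A search goes through the rounds in order and keeps a weight $w$, initially one.
At the start of round $j$ it makes one of two moves.
\begin{itemize}
\item It \emph{skips} the round, which is allowed only if $j\le J$. The weight becomes $\vartheta w$.
\item It \emph{opens} the round by naming a filter $F$ for it, and is paid $w(\alpha_1-\one\{y\notin F\})$. The weight becomes $\zeta w$.
\end{itemize}
In an opened round, the search visits the indices in increasing order and makes one of two moves at each index $i$.
\begin{itemize}
\item It \emph{declines}, which is allowed only if $i<I$. The weight becomes $\zeta w$.
\item It \emph{stops}, names a set $S$ of size $g_{i+1}$, and is paid $w(\alpha_2-\one\{y\notin S\})$.
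\end{itemize}
A \emph{history} is the complete list of moves, including the filters but not the final set $S$.

\begin{lemma}
\label{lem:code}
For each $i\le I$, one can assign to every set of size $g_{i+1}$ a history that stops at $i$, so that every set of size $g_i$ has a superset with any prescribed such history.
\end{lemma}

\begin{proof}
Put $x=\min(g_i,L^J)$.
A history that stops at $i$ is determined by its filters.
By \eqref{eq:count}, the number $N$ of these histories satisfies $\log N=O(x\Lambda^{1-\eta/2})$.
By \eqref{eq:room}, the number of supersets of size $g_{i+1}$ of a set of size $g_i$ is
\[
M=\binom{m-g_i}{\lceil\xi g_i\rceil}\ge\binom{m-g_i}{\lceil\xi x\rceil}\ge\Big(\frac{\alpha_0m}{2x}\Big)^{\xi x}.
\]
As $m/x\ge\exp(\Lambda^{1-\eta/4})$, it follows that $M/N\ge\exp(\xi x\Lambda^{1-\eta/4}/2)$.
We have $\log g_i\le x$, because either $x=g_i$ or $x=L^J\ge\Lambda$.
Hence $M/N>2g_i\Lambda\ge g_i\Lambda+\log N$.
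If histories are assigned independently and uniformly, the required property fails with probability at most $m^{g_i}Ne^{-M/N}<1$.
\end{proof}

\begin{proof}[Proof for the upper bound in Theorem~\ref{thm:all}]
For a set $S$ of size $g_{i+1}$ with $0\le i\le I$, let $-\ell(S,y)$ be the total payment of the search that follows the history of $S$ and names $S$.
This lies in $[-2,2]$.
Give all other sets loss $3$, so that their regret is at least one.
The range is at most $5$.
Put
\[
r=\lceil r_0/\zeta\rceil,\qquad w_0=\vartheta^J\zeta^{\,r(b_1+1)+b_2+1}.
\]
We show that any set $S$ with $\reg(S,p)<\zeta w_0$ is adequate for $p$.

Consider a move in the history of $S$ that is made at weight $w\ge w_0$.
By Lemma~\ref{lem:code}, every alternative continuation from this point is realized by some set.
If the continuation stops at $i$, this set can be chosen with probability at least $P_{g_i}$.
Earlier payments are unchanged, so no continuation increases the expected payment by $\zeta w$ or more.
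Also, after opening or declining at weight $w$, all later payments total at most $2\zeta w$ in absolute value.
This has four consequences.
\begin{enumerate}
\item[(i)] \emph{If the move skips round $j$, then $k(p)>L^j$.}
Otherwise some filter has probability at least $1-\alpha_0$, and opening with it earns at least $w(\alpha_1-\alpha_0-2\zeta)$.
After a skip, the next payment comes from an opening at weight at most $\vartheta w$.
So skipping earns at most $\vartheta w(\alpha_1+2\zeta)=w(\alpha_1-\alpha_0-3\zeta)$.
\item[(ii)] \emph{If the move opens round $j\le J$ with filter $F$, then $p(F)>1-\alpha+7\zeta$.}
The move earns at most $w\{\alpha_1-1+p(F)+2\zeta\}$, while skipping to the last round earns a nonnegative amount.
\item[(iii)] \emph{If the move declines at $i$, then $P_{g_i}<1-\alpha+6\zeta$, and so $g_i<k(p)$.}
Declining earns at most $2\zeta w$, while stopping can earn at least $w(\alpha_2-1+P_{g_i})$.
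\item[(iv)] \emph{If the move stops, then $p(S)>1-\alpha$.}
Stopping earns $w\{\alpha_2-1+p(S)\}$.
At $i<I$, declining earns at least $-2\zeta w$.
At $i=I$, stopping with a set of probability at least $P_{g_I}\ge1-\alpha_0$ earns a nonnegative amount.
\end{enumerate}

Suppose that the history opens and then leaves $r$ rounds, and let round $j\le J$ be the $r$th of them.
All moves up to the end of round $j$ have weight at least $w_0$.
Let $Z(y)$ be the number of these $r$ filters that contain $y$, and let $A=\{y:Z(y)\ge r_0\}$.
By (ii) and $r_0\le\zeta r$,
\[
r(1-\alpha+7\zeta)<\E_pZ(Y)\le r\,p(A)+\zeta r .
\]
So $p(A)>1-\alpha+6\zeta$.
But Lemma~\ref{lem:hash} gives $|A|<L^{j-1}\le g_i$ for every index $i$ of round $j$, which contradicts (iii).

The history therefore leaves fewer than $r$ opened rounds, so all of its moves have weight at least $w_0$.
By (iv), $S$ has the required coverage.
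Suppose the history stops at $i$.
If $i\ge1$, index $i-1$ was either declined or in a skipped round, so $g_{i-1}\le k(p)-1$ by (iii) or (i).
Hence $g_i\le(1+\xi)k(p)$, which also holds if $i=0$.
It follows that $|S|=\lceil(1+\xi)g_i\rceil\le\lceil Ck(p)\rceil$, and $S$ is adequate.

The margin is thus at least $\zeta w_0$.
Since $J\le\Lambda/\{(1-\eta)\log\Lambda\}$,
\begin{align*}
\log\kappa_{\rm all}(m)&\le J\log(1/\vartheta)+O\big(\Lambda^{1-\eta/2}\log\Lambda+\Lambda^{1-\eta/4}\big)\\
&\le\Big\{\frac{\log(1/\vartheta)}{1-\eta}+o(1)\Big\}\frac{\Lambda}{\log\Lambda}.
\end{align*}
Finally, let $\eta\downarrow0$ and $\zeta\downarrow0$, so that $\vartheta\to1-\rho$.
\end{proof}

\end{document}
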